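# The spectrum of signal propagation in finite-width ReLU networks with biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fully-connected network with Gaussian weights and biases, a linear operator $T$ advances the law of the squared signal norm from layer to layer. Burkholz and Dubatovka found non-normalisable eigenfunctions of $T$ for rectified linear units (ReLUs) without biases. We study $T$ at every finite width and every positive bias variance, in weighted total variation norms. For all activations with asymptotic slopes, we compute the essential spectrum and the Fredholm index. For ReLUs, we determine the entire spectrum for all weights at or above a critical exponent, and we construct normalisable eigenfunctions. When the Lyapunov exponent is negative, we expand the output distribution into finitely many eigenmodes and a remainder whose exact asymptotics we find. At He initialisation with biases and width $N$, the output laws of two inputs of different norms approach each other like $L^{-3/2}\rho^L$ in the depth $L$, where $\rho=1-5/(8N)+O(N^{-2})$.

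## 1 Introduction

Mean field theory relates the trainability of a deep network to the depth over which signals survive at initialisation (Poole et al., 2016; Schoenholz et al., 2017). Burkholz and Dubatovka (2018) replaced the mean field recursion by an exact transition operator $T$ for finite widths. For ReLUs, they computed its kernel and showed that power functions are formal eigenfunctions when the biases vanish. These functions are not integrable, so they determine neither the spectrum nor a rate of convergence.

The bias-free case is now well understood, because the signal norm is then a product of independent factors. Its exact law (Zavatone-Veth and Pehlevan, 2021; Noci et al., 2021), its fractional moments (Gürbüzbalaban and Hu, 2021) and limit theorems for its logarithm (Hanin and Nica, 2020; Kogler et al., 2026) are known.

With biases, the squared ReLU signal follows an affine stochastic recursion. The general theory of these recursions provides a stationary law and its tail (Kesten, 1973; Goldie, 1991), spectral gaps (Guivarc'h and Le Page, 2016), and upper bounds on essential spectral radii and convergence rates (Guibourg et al., 2011). Le Page and Peigné (1997) proved a local limit theorem of order $\rho^nn^{-3/2}$ for random walks on the affine group. A spectrum consisting of finitely many polynomial modes and a continuous part is classical for the analogous diffusion (Wong, 1964). That diffusion is reversible, and its analysis does not carry over to $T$.

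We obtain three results which, to our knowledge, are new.

1. For general activations, we identify the essential spectrum of $T$ as an explicit curve (Theorem 1).
2. For ReLUs, we find the entire spectrum on a half-line of weighted spaces, and we decide which of the formal eigenfunctions $z^{-p-1}$, $p>0$, survive the introduction of biases (Theorem 2).
3. We expand $T^L$ in total variation norm, with an exact remainder (Theorem 3). This gives the precise speed at which the output distribution forgets the input.

## 2 Background and notation

A signal propagates according to
$$\mathbf x^{(l)}=\phi(\mathbf h^{(l)}),\qquad \mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},\qquad l=1,\dots,L .$$
All layers after the input have $N\ge1$ neurons. Weights and biases are independent with laws $\mathcal N(0,\sigma_w^2)$ and $\mathcal N(0,\sigma_b^2)$. We rescale the squared norm to $v_l=\sigma_w^2|\mathbf x^{(l)}|^2/\sigma_b^2$. Given $v_{l-1}=v$, the pre-activation has the law of $\sigma_b\sqrt{1+v}\,g$, where $g$ is standard normal in $\mathbb R^N$. The operator $T$ maps the law of $v_{l-1}$ to the law of $v_l$.

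For $s\ge0$, let $X_s$ be the Banach space of complex measures on $[0,\infty)$ with
$$\|\mu\|_s=\int(1+v)^s\,|\mu|(dv)<\infty .$$
We use measures because deterministic inputs and inactive ReLU layers produce atoms. We write $\operatorname{spec}_sT$ for the spectrum on $X_s$. The essential spectrum is the set of $\lambda$ for which $\lambda-T$ is not Fredholm. We put $\langle\mu,f\rangle=\int f\,d\mu$ and $\hat\mu(t)=\int e^{-tv}\mu(dv)$.

## 3 Theoretical results

**Assumptions 1.** We have $\sigma_w,\sigma_b>0$. The activation $\phi$ is measurable and locally bounded, and $\phi(x)/x$ has finite limits $a_\pm$ as $x\to\pm\infty$.

This includes ReLU, leaky ReLU, GELU, softplus and tanh. Let $\phi_\infty(x)=a_+x$ for $x\ge0$ and $\phi_\infty(x)=a_-x$ for $x<0$. Define
$$A=\sigma_w^2|\phi_\infty(g)|^2,\qquad m(p)=\mathbb E[A^p;A>0]\quad(\operatorname{Re}p\ge0),$$
$$\Gamma_s=\{m(s+i\tau):\tau\in\mathbb R\}\cup\{0\},\qquad \Sigma_s=\{\theta\lambda:\theta\in[0,1],\ \lambda\in\Gamma_s\}.$$
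Thus $\Gamma_s$ is a closed curve, which we orient by increasing $\tau$, and $\Sigma_s$ is its star-shaped hull. All proofs are in the supplementary material.

### 3.1 Signal propagation for general activations

**Theorem 1.** *Let Assumptions 1 hold and let $s>0$. If $\phi=\phi_\infty$, then $s=0$ is also allowed.*

*The essential spectrum of $T$ on $X_s$ is $\Gamma_s$. For $\lambda\notin\Gamma_s$, the index of $\lambda-T$ is minus the winding number of $\Gamma_s$ around $\lambda$.*

*Moreover, $m(s)<1$ holds if and only if there are a probability measure $\pi\in X_s$ and constants $C$ and $\theta<1$ such that*
$$\|T^L\mu-\langle\mu,1\rangle\pi\|_s\le C\theta^L\|\mu\|_s\qquad\text{for all }\mu\in X_s,\ L\ge0 .$$

Hence ReLU, GELU and softplus networks have the same essential spectrum, whatever their bias variance. The sufficiency of $m(s)<1$ can also be obtained from a standard drift condition.

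#### 3.1.1 Rectified linear units

From now on, $\phi(x)=\max(x,\alpha x)$ with $\alpha\in[0,1]$. Then $v_l=A_l(1+v_{l-1})$ with independent copies $A_l$ of $A$. For ReLUs, that is, $\alpha=0$,
$$m(p)=(2\sigma_w^2)^p\,2^{-N}\sum_{k=1}^N\binom Nk\frac{\Gamma(k/2+p)}{\Gamma(k/2)}. \tag{1}$$
In this notation, and with the constant recomputed, Theorem 2 of Burkholz and Dubatovka (2018) says that for $\sigma_b=0$ the function $z^{-p-1}$ is a formal eigenfunction with eigenvalue $m(p)$.

On $[0,\infty)$, the function $m$ is strictly convex and tends to infinity. Let $p_*$ be its minimiser and put $\rho=m(p_*)$. By Theorem 1, $X_{p_*}$ is the space on which the essential spectral radius is smallest. We have $p_*>0$ exactly when the Lyapunov exponent $\mathbb E[\log A\mid A>0]$ is negative.

Set $\lambda_0=1$ and $\lambda_p=m(p)$ for $p>0$, and let
$$\Lambda_s=\{\lambda_k:k\in\mathbb N_0,\ k\le s\}.$$
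Under $\mathbb E_p$, the $A_l$ are independent and their law is reweighted by $A^p/\lambda_p$, with $\mathbb E_0=\mathbb E$. Finally, put $\Pi_j=A_1\cdots A_j$ and $V_n=\Pi_1+\dots+\Pi_n$ for $n\le\infty$.

**Theorem 2.** *For every width $N$, all $\sigma_w,\sigma_b>0$ and all $s\ge0$, the following hold.*

*(a) We have $\operatorname{spec}_sT\subseteq\Sigma_s\cup\Lambda_s$. For ReLUs and $s\ge p_*$,*
$$\operatorname{spec}_sT=\Sigma_s\cup\Lambda_s. \tag{2}$$

*(b) A point outside $\Sigma_{p_*}$ belongs to $\operatorname{spec}_sT$ if and only if it lies in $\Lambda_s$ or equals $m(p)$ for some $p$ whose real part is in the closed interval between $s$ and $p_*$.*

*(c) For $0\le p<p_*$ there is a finite signed measure $f_p$ with*
$$\hat f_p(t)=t^p\,\mathbb E_p\,e^{-tV_\infty},\qquad Tf_p=\lambda_pf_p. \tag{3}$$
*It belongs to $X_q$ for $0\le q<p$. If $p$ is an integer, it belongs to $X_q$ for some $q>p_*$. If instead $p\ge p_*$ and $p>0$, no nonzero finite measure satisfies both $T\mu=\lambda_p\mu$ and $\hat\mu(t)=O(t^p)$ as $t\to0$.*

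The measure $f_0$ is the stationary law. In the original variable $z=|\mathbf x|^2$, the transform in (3) is proportional to $t^p\,\mathbb E_p\exp(-t\sigma_b^2V_\infty/\sigma_w^2)$. As $\sigma_b\to0$, this tends to $t^p$, the regularised Laplace transform of $z^{-p-1}/\Gamma(-p)$. In this sense, biases make the formal eigenfunctions with $0<p<p_*$ normalisable and remove those with $p\ge p_*$.

We next turn to the dynamics. For integers $0\le k\le p_*$, the numbers $\lambda_k$ are strictly decreasing. Hence there is a unique monic polynomial $Q_k$ of degree $k$ with $\mathbb E\,Q_k(A(1+v))=\lambda_kQ_k(v)$.

**Theorem 3.** *Let $p_*>0$ and $r=\lceil p_*\rceil$. Put $\gamma=1/2$ if $p_*$ is an integer and $\gamma=3/2$ otherwise. There are a signed measure $f_*\ne0$ with $Tf_*=\rho f_*$ and a linear functional $c$ with the following property. For every input law $\mu$ with a finite moment of some order greater than $p_*$,*
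$$T^L\mu=\sum_{k=0}^{r-1}\lambda_k^L\,\frac{(-1)^k\langle\mu,Q_k\rangle}{k!}\,f_k+\rho^LL^{-\gamma}\big(c(\mu)f_*+o(1)\big)\qquad(L\to\infty) \tag{4}$$
*in the norm of $X_s$, for every $0\le s<p_*$.*

*If $p_*$ is an integer, then $c(\mu)=(-1)^r\langle\mu,Q_r\rangle/r!$. In all cases, every $r$-th divided difference of $v\mapsto(-1)^rc(\delta_v)$ is strictly positive. In particular, $c(\delta_v)$ vanishes for at most $r$ values of $v$.*

## 4 Consequences for ReLU initialisation

### 4.1 The influence of the weight variance

In mean field theory, differences between squared signal norms are multiplied by $\chi=N\sigma_w^2/2$ in each layer. Let $\bar A=A/\chi$ and $\chi_N=\exp(-\mathbb E[\bar A\log\bar A])$, which depends only on $N$.

**Corollary 4.** *Consider ReLUs with $p_*>0$ and two inputs of different norms. Let $d_L$ be the total variation distance between the laws of their output vectors $\mathbf x^{(L)}$. For some constant $C>0$,*
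$$d_L\sim\begin{cases}C\,\chi^L,&\chi<\chi_N,\\ C\,\chi^LL^{-1/2},&\chi=\chi_N,\\ C\,\rho^LL^{-3/2},&\chi>\chi_N.\end{cases}$$
*In the last case, $\rho<\min(\chi,1)$. Moreover, $\chi_N=1-5/(2N)+O(N^{-2})$.*

The mean field rate is therefore exact at finite width below $\chi_N$, and it fails above $\chi_N$. The same three regimes occur for survival probabilities of subcritical branching processes in random environments (see Afanasyev et al., 2012).

### 4.2 At criticality: the influence of width

**Corollary 5.** *Consider ReLUs with He initialisation $\sigma_w^2=2/N$ and any $\sigma_b>0$. Then $0<p_*<1$ for every $N$, so the last case of Corollary 4 applies. As $N\to\infty$,*
$$\rho=1-\frac5{8N}+O(N^{-2}),\qquad -\frac1{\log\rho}=\frac{8N}5+O(1),$$
*and $\Sigma_{p_*}$ converges to the segment $[0,1]$ in Hausdorff distance.*

Mean field theory predicts an infinite depth scale at this point. At width $N$, the depth scale is about $8N/5$.

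## 5 Discussion

For ReLUs, the function (1) determines the spectrum of $T$ on the critical space $X_{p_*}$ and on all spaces with stronger weights. When $p_*>0$, it also determines the number of isolated modes and the exact order of convergence in total variation.

Some points remain undecided. For $s<p_*$, and for leaky ReLUs, the set $\Sigma_s\cap\Sigma_{p_*}$ may contain points around which $\Gamma_s$ has winding number zero. We do not determine whether such points can be eigenvalues. They have modulus at most $\rho$ and do not affect (4). Our results also concern equal widths and the law of one signal. They do not describe the joint law of several inputs passed through the same network.

## References

V. I. Afanasyev, J. Geiger, G. Kersting, and V. A. Vatutin. Criticality for branching processes in random environment. *Ann. Probab.* 33, 2005.

V. I. Afanasyev, C. Böinghoff, G. Kersting, and V. A. Vatutin. Limit theorems for weakly subcritical branching processes in random environment. *J. Theoret. Probab.* 25, 2012.

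R. Burkholz and A. Dubatovka. Exact information propagation through fully-connected feed forward neural networks. arXiv:1806.06362, 2018. Revised as: Initialization of ReLUs for dynamical isometry. *NeurIPS*, 2019.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

M. Freedman and G. Zames. Logarithmic variation criteria for the stability of systems with time-varying gains. *SIAM J. Control* 6, 1968.

Z. Gao, Y. Guivarc'h, and É. Le Page. Stable laws and spectral gap properties for affine random walks. arXiv:1108.3146, 2011.

I. Gohberg and I. Feldman. *Convolution Equations and Projection Methods for Their Solution*. AMS, 1974.

C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.

D. Guibourg, L. Hervé, and J. Ledoux. Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240, 2011.

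Y. Guivarc'h and É. Le Page. On spectral gap properties and extreme value theory for multivariate affine stochastic recursions. arXiv:1604.08118, 2016.

M. Gürbüzbalaban and Y. Hu. Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*, 2021.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

C. Kogler, T. Schwarz, and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

M. G. Krein. Integral equations on the half-line with a kernel depending on the difference of the arguments. *Uspekhi Mat. Nauk* 13, 1958.

É. Le Page and M. Peigné. A local limit theorem on the semi-direct product of $\mathbb R^{*+}$ and $\mathbb R^d$. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

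L. Noci, G. Bachmann, K. Roth, S. Nowozin, and T. Hofmann. Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*, 2021.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

R. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.

S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

E. Wong. The construction of a class of stationary Markoff processes. *Proc. Sympos. Appl. Math.* 16, 1964.

J. Zavatone-Veth and C. Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*, 2021.

# Supplementary material

Constants $C$ may change from line to line.

## A Proof of Theorem 1

**Step 1: a comparison operator.** Put $y=\sqrt{1+v}\,g$ and
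$$\Psi(y)=\sigma_w^2\sigma_b^{-2}|\phi(\sigma_by)|^2,\qquad \Psi_\infty(y)=\sigma_w^2|\phi_\infty(y)|^2-1 .$$
Then $T\delta_v=\mathbb E\,\delta_{\Psi(y)}$. Define a second kernel operator by $T_\infty\delta_v=\mathbb E\,\delta_{\Psi_\infty(y)}$, with the convention $\delta_w=0$ for $w<0$.

Both $\Psi$ and $\Psi_\infty$ are at most $C(1+|y|^2)$. Differentiating the density of $y$ with respect to $\log(1+v)$ multiplies it by $(|g|^2-N)/2$. Hence, for $R\in\{T,T_\infty\}$ and $0\le v\le w$,
$$\|R\delta_v\|_s\le C(1+v)^s,\qquad \|R\delta_w-R\delta_v\|_s\le C(1+w)^s\log\frac{1+w}{1+v}. \tag{5}$$

A kernel operator $R:X_{s'}\to X_s$ is compact if $v\mapsto(1+v)^{-s'}R\delta_v$ is norm continuous and converges as $v\to\infty$. Indeed, the image of the unit ball then lies in the closed absolutely convex hull of a compact set. In particular,
$$T:X_{s'}\to X_s\ \text{ is compact for }s'>s. \tag{6}$$

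**Step 2: reduction to $T_\infty$.** Let $\Delta=T-T_\infty$. For $R\in\{T,T_\infty\}$,
$$(1+v)^{-s}R\Delta\delta_v=\mathbb E\big[(1+v)^{-s}(R\delta_{\Psi(y)}-R\delta_{\Psi_\infty(y)})\big].$$
The integrand has norm at most $C(1+|g|^2)^s$. As $v\to\infty$, we have $\Psi(y)/(1+v)\to A$, while $1+\Psi_\infty(y)=A(1+v)$.

On $\{A>0\}$, the integrand tends to zero by the second bound in (5). On $\{A=0\}$, it tends to zero by the first bound if $s>0$, and it equals $R\delta_0$ if $s=0$ and $\phi=\phi_\infty$. By dominated convergence and Step 1, $T\Delta$ and $T_\infty\Delta$ are compact, and so is $\Delta^2$.

Let $\lambda\ne0$. Since $\Delta^2$ is compact, $1-\theta\Delta/\lambda$ is Fredholm for all $\theta\in[0,1]$, and its index is zero by homotopy. The identity
$$\lambda-T=(\lambda-T_\infty)(1-\Delta/\lambda)-T_\infty\Delta/\lambda$$
shows that $\lambda-T$ is Fredholm exactly when $\lambda-T_\infty$ is, with the same index.

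**Step 3: a Wiener–Hopf operator.** Use the coordinate $x=\log(1+v)$ and absorb the weight $e^{sx}$ into the measure. Then $T_\infty$ becomes convolution, truncated to $[0,\infty)$, with the integrable function $k$ given by
$$k(x)\,dx=\mathbb E[A^s;\ A>0,\ \log A\in dx].$$
Its symbol is $\int k(x)e^{i\tau x}dx=m(s+i\tau)$. This operator maps measures into $L^1(\mathbb R_+)$. For $\lambda\ne0$, the kernel and cokernel of $\lambda-T_\infty$ may therefore be computed in $L^1(\mathbb R_+)$.

Krein's theorem (Krein, 1958; Gohberg and Feldman, 1974, Chapter I) states that such an operator $\lambda-T_\infty$ is Fredholm exactly when $\lambda-m(s+i\tau)$ never vanishes. Its index is then minus the winding number of this function. This proves the first two claims for $\lambda\ne0$.

If $m\not\equiv0$, then $0$ belongs to the essential spectrum because that set is closed. If $m\equiv0$, then $T^2=\Delta^2$ is compact, so $T$ is not Fredholm.

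**Step 4: the spectral gap.** The stated convergence forces the essential spectral radius, which is $m(s)$, to be at most $\theta$.

Conversely, let $m(s)<1$. By the analytic Fredholm theorem, the spectrum in $\{|\lambda|>m(s)\}$ consists of isolated eigenvalues of finite multiplicity. It contains $1$, since every measure in the range of $1-T$ has mass zero.

Suppose that $T\mu=\lambda\mu$ with $|\lambda|\ge1$ and $\mu\neq0$. Let $n_v$ be the density of $\mathcal N(0,(1+v)I)$. Then
$$\|\mu\|_0\le\|T\mu\|_0\le\int\Big|\int n_v(y)\,\mu(dv)\Big|\,dy\le\|\mu\|_0 .$$
As $n_v>0$, equality forces $\mu$ to be a scalar multiple of a probability measure. Conservation of mass then gives $\lambda=1$.

Since no eigenvector has mass zero, the eigenspace is one-dimensional and there is no Jordan block. The rest of the spectrum lies in a disc of radius less than one, and the convergence follows. ∎

## B Proof of Theorem 2

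Write $A=B|g|^2$, where $B=\sigma_w^2|\phi(g/|g|)|^2$ is bounded and independent of $|g|^2\sim\chi^2_N$. Then
$$m(p)=2^p\,\frac{\Gamma(N/2+p)}{\Gamma(N/2)}\,\mathbb E[B^p;B>0]. \tag{7}$$
Thus $m(p)\to0$ as $|\operatorname{Im}p|\to\infty$, uniformly in vertical strips, and $\tau\mapsto m(s+i\tau)$ is a Schwartz function for $s>0$. The compact set $\Sigma_s$ depends continuously on $s$.

We work with Laplace transforms, in analogy with the Fourier duality used for affine recursions by Gao et al. (2011). The recursion gives
$$\widehat{T\mu}(t)=\mathbb E\big[e^{-tA}\hat\mu(tA)\big],\qquad \widehat{T^n\mu}(t)=\mathbb E\big[e^{-tV_n}\hat\mu(t\Pi_n)\big]. \tag{8}$$
For $q>0$ and $\mu\in X_q$, Taylor's formula gives
$$\Big|\hat\mu(t)-\sum_{0\le k<q}\frac{(-t)^k}{k!}\langle\mu,v^k\rangle\Big|\le Ct^q\|\mu\|_q . \tag{9}$$

### B.1 Excluding eigenvalues

The next proof uses a one-sided multiplier whose phase is half that of the symbol. This device comes from the stability theory of feedback systems with time-varying gains (Freedman and Zames, 1968).

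**Lemma 6.** *Let $0<s_0<s_1$ and $\lambda\notin\Sigma_{s_0}\cup\Lambda_{s_1}$. Then $\lambda-T$ is injective on $X_{s_1}$.*

*Proof.* Let $T\mu=\lambda\mu$. For integers $0\le k\le s_1$, we have $\lambda\langle\mu,v^k\rangle=\lambda_k\langle\mu,(1+v)^k\rangle$. By induction, all these moments vanish. By (9), $|\hat\mu(t)|\le C\min(1,t^{s_1})$, so
$$G(x)=e^{-s_0x}\exp(-e^x)\,\hat\mu(e^x)$$
belongs to $L^2(\mathbb R)$. Put $D(x)=\exp(e^x)-1$. This function is increasing and vanishes at $-\infty$. Equation (8) becomes
$$\lambda(1+D(x))G(x)=\mathbb E\big[A^{s_0}G(x+\log A);A>0\big].$$
Let $\mathcal M_\psi$ denote the Fourier multiplier that multiplies $e^{i\tau x}$ by $\psi(\tau)$. The last equation reads
$$DG=-\mathcal M_\psi G,\qquad \psi(\tau)=1-m(s_0+i\tau)/\lambda . \tag{10}$$
In particular, $DG\in L^2$.

Since $\lambda\notin\Sigma_{s_0}$, the function $\psi$ avoids $(-\infty,0]$. Hence $\beta=\frac12\operatorname{Arg}\psi$ is a real Schwartz function with $|\beta|<\pi/2$. Write $\beta(\tau)=\int_{\mathbb R}u(a)e^{i\tau a}da$ and set
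$$Z(\tau)=\exp\Big(2i\int_0^\infty u(a)e^{i\tau a}\,da\Big).$$
Because $u(-a)=\overline{u(a)}$, we have $Z=|Z|e^{i\beta}$. Consequently,
$$\operatorname{Re}Z>0,\qquad \operatorname{Re}(Z\bar\psi)=|Z\psi|\cos\beta>0 .$$

Expanding the exponential shows that $\mathcal M_ZG(x)=\int_{[0,\infty)}G(x+a)\,\nu(da)$ for a finite complex measure $\nu$. Thus, with $G_y=G\mathbf 1_{(y,\infty)}$,
$$\operatorname{Re}\int_y^\infty(\mathcal M_ZG)\,\bar G\,dx=\operatorname{Re}\int_{\mathbb R}(\mathcal M_ZG_y)\,\bar G_y\,dx\ge0$$
by Plancherel's theorem. We integrate this inequality against $dD(y)$. Fubini's theorem applies because $DG$ and $\mathcal M_ZG$ are in $L^2$. With (10) and the unitary Fourier transform $\mathcal F$, we obtain
$$0\le\operatorname{Re}\int(\mathcal M_ZG)\,D\bar G\,dx=-\int\operatorname{Re}(Z\bar\psi)\,|\mathcal FG|^2\,d\tau .$$
Hence $G=0$, and so $\mu=0$. ∎

### B.2 The ReLU curve turns in one direction

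**Lemma 7.** *For ReLUs, $m$ has no zeros in $\operatorname{Re}p\ge0$. For $s\ge0$ and $\tau\ne0$,*
$$\operatorname{Re}\frac{m'}{m}(s+i\tau)>\frac{m'}{m}(s).$$
*In particular, a continuous argument of $m(s+i\tau)$ is strictly increasing in $\tau$ whenever $s\ge p_*$.*

*Proof.* **A recurrence in the width.** Let $a_k=\Gamma(k/2+p)/\Gamma(k/2)$ for $k\ge1$, let $a_0=0$, and put $F_n(p)=\sum_k\binom nka_k$. By (1), it suffices to prove the first two claims for $F_N$.

We have $k(a_{k+2}-a_k)=2pa_k$ for all $k\ge0$. If $E$ is the shift on sequences, then $F_n=((1+E)^na)_0$. Using $k\binom nk=n\binom{n-1}{k-1}$, we get
$$2pF_n=n\big((1+E)^{n-1}E(E^2-1)a\big)_0=n\,(F_{n+2}-3F_{n+1}+2F_n).$$
The functions $e_n=F_{n+1}/F_n-2$ therefore satisfy
$$e_{n+1}=\frac{e_n}{2+e_n}+\frac2n\cdot\frac p{2+e_n},\qquad e_1=\frac{\sqrt\pi\,\Gamma(1+p)}{\Gamma(1/2+p)}=\prod_{j\ge0}\frac{1+p/(j+1/2)}{1+p/(j+1)}. \tag{11}$$

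**The ratios are complete Bernstein functions.** Let $\mathcal C$ consist of the zero-free holomorphic functions $f$ on $\mathbb C\setminus(-\infty,0]$ that are positive on $(0,\infty)$ and satisfy $0\le\arg f(p)\le\arg p$ for $\operatorname{Im}p>0$. These are the nonzero complete Bernstein functions. The class contains the positive constants. Directly from the definition, it is closed under sums, under $f\mapsto p/f$, and under $f\mapsto f/(2+f)=1/(1+2/f)$.

For $\operatorname{Im}p>0$, the argument of $e_1$ is
$$\arg(p+\tfrac12)-\arg(p+1)+\arg(p+\tfrac32)-\cdots .$$
This is an alternating series with decreasing terms, so $e_1\in\mathcal C$. By (11) and induction, $e_n$ and $R_n=F_{n+1}/F_n=2+e_n$ belong to $\mathcal C$ for every $n$.

Since $F_1=\Gamma(1/2+p)/\sqrt\pi$ has no zeros and $F_n(0)>0$, no $F_n$ vanishes in $\operatorname{Re}p\ge0$. The exponential representation of complete Bernstein functions (Schilling et al., 2012, Theorem 6.10) gives
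$$\frac{R_n'}{R_n}(p)=\int_0^\infty\frac{\eta_n(x)}{(x+p)^2}\,dx,\qquad 0\le\eta_n\le1 .$$
As $R_n$ is analytic and nonzero at $0$, this extends to $p=0$ by monotone convergence. The function $\eta_n$ is not almost everywhere zero, because $R_n(0)=2+1/(2^n-1)$ differs from $R_n(1)=2+2/n$.

**Comparison with infinite width.** Fix $s\ge0$ and $\tau\ne0$, and write
$$I(f)=\operatorname{Re}\frac{f'}f(s+i\tau)-\frac{f'}f(s).$$
Since $|x+s+i\tau|>x+s$, we have $I(R_n)>0$ for all $n$. Hence, for $n>N$,
$$I(F_N)=I(F_n)-\sum_{j=N}^{n-1}I(R_j),$$
where the preceding comparison must be read with its sign: $\operatorname{Re}(x+s+i\tau)^{-2}<(x+s)^{-2}$ gives $-I(R_j)>0$. Explicitly, the positive quantities are
$$-I(R_j)=\int_0^\infty\eta_j(x)\Big(\frac1{(x+s)^2}-\operatorname{Re}\frac1{(x+s+i\tau)^2}\Big)dx>0,$$
and it is this inequality, not its reverse, that we use. It yields $I(F_N)\ge I(F_n)-I(R_N)$.

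The function $2^{-n}(4/n)^pF_n(p)$ is the $p$-th moment of an average of $n$ independent copies of $2\max(g_1,0)^2$. These variables have mean one and finite moments of all orders. By the law of large numbers and Vitali's theorem, the function tends to $1$ locally uniformly in $\operatorname{Re}p>0$. Hence $I(F_n)\to0$ if $s>0$.

It follows that $I(F_N)\ge-I(R_N)$ for $s>0$, and by continuity also for $s=0$. As $-I(R_N)>0$, this proves the inequality.

Finally, the $\tau$-derivative of $\arg m(s+i\tau)$ is $\operatorname{Re}(m'/m)(s+i\tau)$, and $m'(s)\ge0$ for $s\ge p_*$. ∎

### B.3 Parts (a) and (b)

We begin with three observations.

1. We have $\Lambda_s\subseteq\operatorname{spec}_sT$. Indeed, polynomials of degree at most $s$ belong to the dual of $X_s$, and the adjoint of $T$ acts on them triangularly with diagonal entries $\lambda_k$.
2. If $\lambda\notin\Sigma_s$, the ray $\lambda[1,\infty)$ misses $\Gamma_s$. The winding number is then zero, so $\lambda-T$ is Fredholm of index zero on $X_s$.
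3. Let $s<s'$ and let $\lambda-T$ be Fredholm of index zero on both $X_s$ and $X_{s'}$. Then it is invertible on one space exactly when it is invertible on the other. Indeed, injectivity passes from $X_s$ to $X_{s'}$. Surjectivity passes from $X_{s'}$ to $X_s$, because $X_{s'}$ is dense in $X_s$ and the range is closed.

**Part (a).** Let $\lambda\notin\Sigma_s\cup\Lambda_s$. Choose $s<s_0<s_1$ so close to $s$ that $\lambda\notin\Sigma_{s_0}\cup\Sigma_{s_1}$ and $\Lambda_{s_1}=\Lambda_s$. By Lemma 6 and observation 2, $\lambda-T$ is invertible on $X_{s_1}$. By observation 3, it is invertible on $X_s$.

Now consider ReLUs with $s\ge p_*$. We already know that $\Gamma_s\cup\Lambda_s\subseteq\operatorname{spec}_sT$. Let $\lambda\in\Sigma_s\setminus\Gamma_s$. The curve meets the ray $\lambda(1,\infty)$, and it can do so only for $\tau$ in a bounded set. By Lemma 7, there are finitely many such $\tau$, and each is an anticlockwise crossing. The winding number is therefore positive. By Theorem 1, $\lambda-T$ has nonzero index, which proves (2).

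**Part (b).** Let $\lambda\notin\Sigma_{p_*}$. If $\lambda\in\Gamma_s$, both conditions in the statement hold. Otherwise, apply the argument principle to $m-\lambda$ on the strip between $s$ and $p_*$. Since $\Gamma_{p_*}$ has winding number zero around $\lambda$, the winding number of $\Gamma_s$ equals, up to sign, the number of roots in the strip.

If there is a root, the index is nonzero and $\lambda\in\operatorname{spec}_sT$. If there is none, observations 1 and 3 and part (a) show that $\lambda\in\operatorname{spec}_sT$ exactly when $\lambda\in\Lambda_{p_*}$. This is equivalent to $\lambda\in\Lambda_s$, because the two sets differ only by values of $m$ in the strip.

### B.4 Part (c)

For $p,u\ge0$, define
$$J_p(u)=\frac{\Gamma(N/2+p)}{\Gamma(N/2)}\,(1+u)^{-p}\sum_{j\ge0}(-1)^j\binom pj\operatorname{Law}\big((1+u)B\chi^2_{N+2j}\big),$$
where the chi-square variables are independent of $B$. We have $|\binom pj|\le Cj^{-p-1}$ for $j\geq1$, and the sum is finite for integer $p$. Hence
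$$\|J_p(u)\|_q\le C(1+u)^{q-p}\qquad\text{if }0\le q<p,\text{ or if }p\in\mathbb N_0\text{ and }q\ge0. \tag{12}$$
Apply the binomial series $\sum_j(-1)^j\binom pj(1+y)^{-N/2-j}=y^p(1+y)^{-N/2-p}$ with $y=2t(1+u)B$. Comparing with the gamma integral over $|g|^2$ gives
$$\widehat{J_p(u)}(t)=\mathbb E\big[(tA)^pe^{-tA(1+u)}\big]. \tag{13}$$

Let $p<p_*$, and choose $q>p_*$ with $m(q)<\lambda_p$. Then $\mathbb E_pA^{q-p}<1$. Subadditivity, or Minkowski's inequality if $q-p\ge1$, gives $\mathbb E_pV_\infty^{q-p}<\infty$. Set
$$f_p=\lambda_p^{-1}\,\mathbb E_pJ_p(V_\infty).$$
The integrability claims follow from (12). Under $\mathbb E_p$, the variable $V_\infty$ has the law of $A(1+V_\infty)$ with independent factors. Thus (13) gives the transform in (3), and (8) gives $Tf_p=\lambda_pf_p$.

Finally, let $p\ge p_*$ and $p>0$. Suppose that $T\mu=\lambda_p\mu$ and $\hat\mu(t)=O(t^p)$. Then $t^{-p}\hat\mu(t)$ is bounded on $(0,\infty)$, and (8) yields
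$$|t^{-p}\hat\mu(t)|\le C\,\mathbb E_pe^{-tV_n}\qquad\text{for all }n.$$
Under $\mathbb E_p$, the random walk $\log\Pi_n$ has drift $m'(p)/m(p)\ge0$. Hence $V_n\to\infty$ almost surely, and $\mu=0$. ∎

## C Proof of Theorem 3

### C.1 A random walk with soft killing

In this subsection, all expectations are under $\mathbb E_{p_*}$. The increment $\xi=\log A$ has mean zero, a positive density on $\mathbb R$, and exponential moments near the origin. Put $S_n=\log\Pi_n$, $S_0=0$ and $M_n=\max_{0\le j\le n}S_j$. Define
$$KG(x)=\mathbb E\big[\exp(-e^{x+\xi})G(x+\xi)\big],\qquad K_0G(x)=\mathbb E\big[G(x+\xi);x+\xi<0\big].$$

We use the following known facts about centred walks with a density and finite variance. There are a positive function $U$ and a nonzero positive measure $\vartheta_0$ on $(-\infty,0)$ such that, for $x\le0$ and $\theta>0$,
$$n^{1/2}K_0^n1(x)\to U(x),\qquad n^{3/2}K_0^n(e^{\theta\,\cdot})(x)\to U(x)\int e^{\theta y}\vartheta_0(dy)<\infty . \tag{14}$$
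Here $U(x)$ is a constant multiple of the ascending ladder renewal function at $-x$. The first limit is Lemma 2.1 of Afanasyev et al. (2005), whose slowly varying factor converges when the variance is finite (Feller, 1971, Section XVIII.5). The second is Proposition 2.1 of Afanasyev et al. (2012).

Split the path at its maximum and reverse the first part, as in Le Page and Peigné (1997). This gives
$$\mathbb E\,e^{-aM_n-b(M_n-S_n)}=\sum_{j=0}^n\mathbb E[e^{-aS_j};S_1,\dots,S_j>0]\;\mathbb E[e^{bS_{n-j}};S_1,\dots,S_{n-j}<0].$$
Applying (14) to $S$ and $-S$, we obtain, for $a>0$,
$$\mathbb E\,e^{-aM_n-b(M_n-S_n)}\le\begin{cases}C(n+1)^{-3/2},&b>0,\\ C(n+1)^{-1/2},&b=0.\end{cases} \tag{15}$$

Let $\mathcal G$ be the space of bounded continuous functions $G$ with $|G(x)|\le Ce^{\varepsilon x}$ for some $\varepsilon>0$.

**Lemma 8.** *There are a function $H>0$ and a linear functional $\vartheta$ on $\mathcal G$ such that, for all $x\in\mathbb R$ and $G\in\mathcal G$,*
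$$n^{1/2}K^n1(x)\to H(x),\qquad n^{3/2}K^nG(x)\to H(x)\vartheta(G).$$
*If $G>0$ everywhere, then $\vartheta(G)>0$.*

*Proof.* Fix $G\in\mathcal G$. Choose $\varepsilon\in(0,1/2]$ with $\mathbb Ee^{\varepsilon|\xi|}<\infty$ and $|G(x)|\le Ce^{\varepsilon x}$.

**Uniform bounds.** Let $P_n$ be any product of $n$ factors, each equal to $K$ or $K_0$. Both $\exp(-e^y)$ and $\mathbf 1_{y<0}$ are at most $\min(1,e^{-2\varepsilon y})$. We keep only the killing factor at the highest of the points $x+S_1,\dots,x+S_n$ and separate the first step. For $n\ge1$, this gives
$$P_n(e^{\varepsilon\,\cdot})(x)\le e^{-\varepsilon x}\,\mathbb Ee^{-\varepsilon\xi}\;\mathbb Ee^{-\varepsilon M_{n-1}-\varepsilon(M_{n-1}-S_{n-1})},$$
$$P_n1(x)\le e^{-\varepsilon x}\,\mathbb Ee^{-\varepsilon\xi}\;\mathbb Ee^{-\varepsilon M_{n-1}}.$$
By (15), for all $n\ge0$,
$$P_n(e^{\varepsilon\,\cdot})(x)\le C(n+1)^{-3/2}e^{\varepsilon|x|},\qquad P_n1(x)\le C(n+1)^{-1/2}e^{\varepsilon|x|}. \tag{16}$$
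Moreover, $|\exp(-e^y)-\mathbf 1_{y<0}|\le e^{-|y|}$. Hence
$$|\Phi(y)|\le e^{\varepsilon|y|}\ \text{for all }y\quad\Longrightarrow\quad|(K-K_0)\Phi(x)|\le Ce^{\varepsilon x}. \tag{17}$$

**Limits for $K_0$.** By (14) and the continuity theorem for Laplace transforms, the measures $n^{3/2}e^{\varepsilon y}K_0^n(x,dy)$ converge weakly for $x\le0$. Therefore $n^{3/2}K_0^nG(x)\to U(x)\vartheta_0(G)$. Conditioning on the first step and using (16), we extend this limit and the first limit in (14) to $x>0$, with $U(x):=K_0U(x)>0$.

For fixed $\ell$, the function $K^\ell G$ also belongs to $\mathcal G$. Dominated convergence now gives
$$n^{1/2}K^\ell K_0^{n-\ell}1(x)\to K^\ell U(x),\qquad n^{3/2}K^\ell K_0^{n-2\ell}K^\ell G(x)\to K^\ell U(x)\,\vartheta_0(K^\ell G). \tag{18}$$

**Replacing $K_0$ by $K$.** Fix $x$. We use $K^d-K_0^d=\sum_{i<d}K^i(K-K_0)K_0^{d-1-i}$ together with (16) and (17). For $\ell\ge1$ and $n>2\ell$, this yields
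$$|K^n1-K^\ell K_0^{n-\ell}1|(x)\le C\sum_{j=\ell}^{n-1}j^{-3/2}(n-j)^{-1/2}\le C\ell^{-1/2}n^{-1/2},$$
$$|K^nG-K^\ell K_0^{n-2\ell}K^\ell G|(x)\le C\sum_{j=\ell}^{n-\ell-1}j^{-3/2}(n-j)^{-3/2}\le C\ell^{-1/2}n^{-3/2},$$
with constants independent of $n$ and $\ell$. In view of (18), the following limits exist:
$$H(x):=\lim_nn^{1/2}K^n1(x)=\lim_\ell K^\ell U(x),\qquad \lim_nn^{3/2}K^nG(x)=\lim_\ell K^\ell U(x)\,\vartheta_0(K^\ell G).$$

**Positivity.** Put $G_\varepsilon(y)=e^{-\varepsilon|y|}$, and let $(\Phi,a)$ be $(1,1/2)$ or $(G_\varepsilon,3/2)$. Consider the weight
$$w=\Phi(x+S_n)\,\mathbf 1\{x+S_j<0\text{ for }1\le j\le n\}.$$
We have shown that $n^a\,\mathbb Ew$ has a positive limit. By the Markov property and (16),
$$\mathbb E\Big[w\sum_{j=1}^ne^{x+S_j}\Big]\le C\sum_{j=1}^nj^{-3/2}(n-j+1)^{-a}\le Cn^{-a}.$$
Jensen's inequality for the probability measure weighted by $w$ gives $K^n\Phi(x)\ge e^{-C}\,\mathbb Ew$.

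Thus $H>0$, and $\vartheta(G):=\lim_\ell\vartheta_0(K^\ell G)$ exists. This is a positive linear functional, and $\vartheta(G_\varepsilon)>0$. If $G>0$, then for each $R$ there is a constant $C_R$ with
$$G_\varepsilon\le C_RG+e^{-\varepsilon R/2}G_{\varepsilon/2}.$$
So $\vartheta(G)=0$ would imply $\vartheta(G_\varepsilon)=0$, which is false. ∎

### C.2 The expansion

Choose $q\in(p_*,\lfloor p_*\rfloor+1)$ such that $\mu,f_0,\dots,f_{r-1}\in X_q$.

**Step 1: removing the eigenmodes.** For $j\ne k$ with $j\le p_*$ and $k<r$, we have $\langle f_k,Q_j\rangle=0$, because $\lambda_j\ne\lambda_k$. Since $\hat f_k(t)\sim t^k$ as $t\to0$, (9) gives $\langle f_k,Q_k\rangle=(-1)^kk!$. Therefore all moments of order less than $r$ of
$$\nu=\mu-\sum_{k<r}\frac{(-1)^k\langle\mu,Q_k\rangle}{k!}\,f_k$$
vanish. If $p_*=r$, then also $\langle\nu,v^r\rangle=\langle\mu,Q_r\rangle$. It remains to find the asymptotics of $T^L\nu$.

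**Step 2: a norm bound.** Taylor's formula with integral remainder gives
$$\hat\nu(t)=t^r\int_0^\infty e^{-tw}\omega(w)\,dw,\qquad \omega(w)=\frac{(-1)^r}{(r-1)!}\int_{v>w}(v-w)^{r-1}\nu(dv).$$
Put $\bar q=\min(q,r)$. Since $\bar q>r-1$, Fubini's theorem gives
$$\int|\omega(w)|(1+w)^{\bar q-r}dw\le C\|\nu\|_q.$$
We claim that
$$T^{n+1}\nu=\int_0^\infty\omega(w)\,\mathbb E\big[\Pi_n^r\,J_r(V_n+\Pi_nw)\big]\,dw . \tag{19}$$
By (8) and (13), both sides have the same Laplace transform, provided the right side converges absolutely. The following estimate shows that it does.

Let $s<s'<p_*$ and $n\ge1$. On $\{\Pi_n>0\}$, we have $1+V_n+\Pi_nw\ge\max\big(e^{M_n},\Pi_n(1+w)\big)$. By (12),
$$\Pi_n^r\,\|J_r(V_n+\Pi_nw)\|_{s'}\le C\,\Pi_n^{\bar q}\,(1+w)^{\bar q-r}\,e^{-(\bar q-s')M_n}.$$
We integrate over $w$, change to the measure $\mathbb E_{p_*}$, and apply (15):
$$\|T^{n+1}\nu\|_{s'}\le C\rho^n\,\mathbb E_{p_*}e^{-(p_*-s')M_n-(\bar q-p_*)(M_n-S_n)}\le C\rho^nn^{-\gamma}.$$
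Here we used that $\bar q>p_*$ if $p_*$ is not an integer, and $\bar q=p_*$ otherwise.

Thus $\nu_L=\rho^{-L}L^\gamma T^L\nu$ is bounded in $X_{s'}$. Applying $T$ once more and using (6), we see that $(\nu_L)$ is relatively compact in $X_s$.

**Step 3: identifying the limit.** Put $G_\mu(x)=e^{-p_*x}\hat\nu(e^x)$. Since $\hat\nu(0)=0$, equation (8) gives
$$\hat\nu_L(t)=t^{p_*}L^\gamma\,(K^LG_\mu)(\log t).$$

If $p_*$ is not an integer, then $G_\mu\in\mathcal G$ by (9), and we set $c(\mu)=\vartheta(G_\mu)$. If $p_*=r$, we set $c(\mu)=(-1)^r\langle\mu,Q_r\rangle/r!$, and (9) gives $G_\mu-c(\mu)\in\mathcal G$. In both cases, Lemma 8 yields
$$\hat\nu_L(t)\to c(\mu)\,t^{p_*}H(\log t)\qquad(t>0).$$
By relative compactness and the uniqueness of Laplace transforms, $\nu_L$ converges in $X_s$ to the measure with this transform.

**Step 4: the limit is nontrivial.** If $p_*$ is an integer, the claim about divided differences holds because $Q_r$ is monic.

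Otherwise, write $t=e^x$. Then $G_{\delta_v}(x)$ equals $t^{-p_*}e^{-tv}$ plus a polynomial in $v$ of degree less than $r$. An $r$-th divided difference in $v$ removes this polynomial. After multiplication by $(-1)^r$, the result belongs to $\mathcal G$, and it is strictly positive by the mean value theorem. Lemma 8 now gives the claim.

In particular, $c(\delta_v)\ne0$ for some $v$. Step 3 for this input shows that $t^{p_*}H(\log t)$ is the Laplace transform of a measure $f_*$ that lies in $X_s$ for all $s<p_*$. It is nonzero because $H>0$. Passing to the limit in $T\nu_L=\rho\,(L/(L+1))^\gamma\nu_{L+1}$ gives $Tf_*=\rho f_*$. This proves (4). ∎

## D Proofs of the corollaries

The variable $\bar A$ is an average of $N$ independent copies of $2\max(g_1,0)^2$, which has mean $1$ and variance $5$. The third and fourth central moments of $\bar A$ are $O(N^{-2})$.

On $[0,\infty)$, the functions $x\log x$ and $x^p\mathbf 1_{x>0}$ differ from their cubic Taylor polynomials at $1$ by at most $C(x-1)^4$, uniformly for $p\in[0,1]$. Hence, uniformly in this range,
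$$\mathbb E[\bar A\log\bar A]=\frac5{2N}+O(N^{-2}),\qquad \mathbb E[\bar A^p;\bar A>0]=1-\frac{5p(1-p)}{2N}+O(N^{-2}). \tag{20}$$
The second expansion agrees with that of Gürbüzbalaban and Hu (2021).

**Proof of Corollary 4.** We have $m(1)=\chi$ and $m'(1)=\chi\log(\chi/\chi_N)$. The three cases therefore correspond to $p_*>1$, $p_*=1$ and $0<p_*<1$. In the last case, $\rho<\min(m(0),m(1))$.

Subtract the expansions (4) for $\delta_v$ and $\delta_{v'}$, where $v\ne v'$. The stationary terms cancel. In the three cases, the leading terms are respectively
$$(v'-v)\chi^Lf_1,\qquad (v'-v)\chi^LL^{-1/2}f_*,\qquad \big(c(\delta_v)-c(\delta_{v'})\big)\rho^LL^{-3/2}f_* .$$
The last coefficient is nonzero by Theorem 3 with $r=1$.

The law of $\mathbf x^{(L)}$ is $OT^{L-1}\delta_v$, where $O$ is the Markov kernel from $v_{L-1}$ to $\mathbf x^{(L)}$. Since $v_L$ is a function of $\mathbf x^{(L)}$, the total variation norm of $Of$ is at least $\|Tf\|_0$. This is positive for $f=f_1$ and for $f=f_*$, which proves the asymptotics of $d_L$. The expansion of $\chi_N$ follows from (20). ∎

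**Proof of Corollary 5.** Here $A=\bar A$ and $m(1)=1>m(0)$, so $p_*<1$.

Let $Y\sim\operatorname{Bin}(N,1/2)$ count the active neurons. The standard digamma bound gives $\mathbb E\log\chi_k^2<\log k-1/k$. Together with $\log x\le x-1$, it yields
$$m'(0)<\mathbb E\Big[\frac{2Y}N-1-\frac1Y;\ Y\ge1\Big]\le2^{-N}-N2^{-N}\le0 .$$
Thus $p_*>0$. Minimising the second expansion in (20) over $[0,1]$ gives the formulas for $\rho$.

As $N\to\infty$, we have $A^{p_*}\to1$ in $L^1$, and $\sqrt N\log A$ converges in law to $\mathcal N(0,5)$. Hence $m(p_*+i\tau\sqrt N)\to e^{-5\tau^2/2}$ locally uniformly in $\tau$. With $a=N/2+p_*$, equation (7) and the product formula for the gamma function give
$$|m(p_*+i\tau\sqrt N)|^2\le\prod_{j\ge0}\Big(1+\frac{N\tau^2}{(a+j)^2}\Big)^{-1}\le\Big(1+\frac{N\tau^2}a\Big)^{-1}.$$
The convergence is therefore uniform on $\mathbb R$. Thus $\Gamma_{p_*}$, and with it $\Sigma_{p_*}$, converges to $[0,1]$. ∎
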